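# Online Constrained Meta-Learning in Polynomial Time: A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online constrained meta-learning scale as $S/\sqrt n$, where $n$ is the number of training samples per task and $S$ is the spread of the task solutions around one meta parameter. However, solutions may be far apart only because their constraints differ. This paper studies the smaller dissimilarity $\sigma$ that remains after the meta parameter is projected onto each feasible set, and asks how much of it can be exploited. With many tasks and unlimited computation, the optimal rate is $\sigma/\sqrt n$. In polynomial time, with solutions revealed after deployment, we attain the geometric mean $\sqrt{S\sigma/n}$ of the two rates. We prove that no polynomial-time learner improves this by more than an absolute constant, provided that one-way functions exist. Conversely, if they do not exist, the gap closes on efficiently samplable environments for infinitely many problem sizes. We also determine the polynomial-time rate when past solutions are known only approximately.

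## 1 Introduction

Meta-regularization transfers experience across tasks through a bias vector. If the task solutions lie within root-mean-square distance $S$ of a common point, convex meta-algorithms learn a bias with optimality gap of order $S/\sqrt n$ [2, 3]. This order cannot be improved in terms of $S$ alone [3].

Xu and Zhu [1] extend the approach to tasks with hard constraints. They keep $S$ as the measure of dissimilarity, and update the bias by globally solving a non-convex bilevel problem. Their imitation experiment, in which an expert moves in free space and the learner must avoid an obstacle, suggests a kind of similarity that $S$ does not capture. Even if every task has the same expert, different feasible sets force the solutions apart. What the solutions then share is that each is the feasible point nearest to one common parameter.

Let $\sigma\le S$ measure the deviation from this pattern. We ask: *can a meta-learner avoid paying for the dissimilarity caused by the constraints, and does it need a non-convex oracle to do so?* The question is specific to constrained tasks, since $\sigma=S$ without constraints.

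**Main contribution.** Suppose that each task solution becomes known to accuracy $\delta$ after deployment, for example from a large validation set.

(i) We give a meta-update that uses only projections and has optimality gap $O(\sqrt{S(\sigma+\delta)/n}+1/\sqrt{nT})$ over $T$ tasks, in any dimension.

(ii) Our main result is a matching lower bound $c\sqrt{S(\sigma+\delta)/n}$ for all polynomial-time learners and all polynomial $T$. It assumes only that one-way functions exist, and $c$ is absolute. Unrestricted learners reach $\Theta(\sigma/\sqrt n)$.

(iii) Under a stronger standard assumption, the exponent $1/2$ of $\sigma$ remains optimal for explicit linear constraints.

(iv) We prove a converse. The existence of this computational gap on efficiently samplable environments is equivalent to the existence of one-way functions.

Table 1: Leading terms of the optimality gap for $\delta=0$ and large $T$.

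| | Computation | Upper bound | Lower bound |
|---|---|---|---|
| [2, 3], no task constraints | polynomial | $S/\sqrt n$ | $S/\sqrt n$ |
| [1] | non-convex oracle | $S/\sqrt n$, up to dimension and logarithms | none |
| Proposition 2 | unrestricted | $\sigma/\sqrt n$ | $\sigma/\sqrt n$ |
| Theorems 1 and 2 | polynomial | $\sqrt{S\sigma/n}$ | $\sqrt{S\sigma/n}$ |

**Related works.** The closest work is [1]. Safe meta-reinforcement learning [5] also measures similarity by the distance of task optima from an initialization. Conditional meta-learning [4] lets the bias depend on side information through a model that is linear in the meta parameter, whereas projection is nonlinear in it. Non-convexity of the bilevel meta-objective for convex tasks is shown in [7], and hardness for non-convex task losses is noted in [8]. In our hard instances, every task is an efficiently solvable convex program, and the learner need not use a bias at all.

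Our meta-update is gradient descent on the projection loss of Blondel [9], a relative of GLMtron [10]. Such surrogates are known to lose a square root under misspecification [11]. For a single neuron, constant-factor approximation is hard [12]. We are not aware of an earlier lower bound that matches the square root.

Our lower bound combines pseudorandom functions [15, 16] with Feldman's idea [13] of evaluating exponentially many linear pieces by decoding an error-correcting code. The new step is an anisotropic feasible set in which a displacement of size $\sigma$ controls one of size $\sqrt{S\sigma}$. The converse uses distributional inversion [17, 18] and the analysis of posterior sampling in [19]. A two-way connection of this kind between hardness and cryptography appears for robust classification in [14].

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\Theta$ is the unit ball of $\mathbb R^d$, and $\Pi_K$ is the projection onto a closed convex set $K$. For random variables $X_1,\dots,X_T$, write $\overline{\mathbb E}X_t=\frac1T\sum_t\mathbb EX_t$. The letters $c,C$ denote positive absolute constants.

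## 2 Problem Formulation

### 2.1 Constrained tasks and the sequential setting

Task $t$ consists of a nonempty closed convex set $K_t\subseteq\Theta$, a data distribution $\mathcal D_t$, and a solution
$$\theta_t^*\in\operatorname*{argmin}_{\theta\in K_t}f_t(\theta),\qquad f_t(\theta)=\mathbb E_{z\sim\mathcal D_t}\,\ell(\theta,z).$$
We abbreviate $\Pi_{K_t}$ by $\Pi_t$. An *environment* draws the task sequence before play. Round $t$ has three steps.

1. The learner receives $K_t$ and a training set $\mathcal D_t^{tr}$ of $n$ samples.
2. It deploys $\theta_t$.
3. It receives $N\ge1$ validation samples and an approximate solution $y_t\in K_t$.

Given the environment's draw, all samples are independent. The point $y_t$ may depend on the task and its validation samples. Section 5.1 explains how to compute $y_t$ and treats sampled constraints.

### 2.2 Metric of a learner

Following [1], the task-averaged optimality gap (TAOG) is
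$$\bar R=\overline{\mathbb E}\,\max\{f_t(\theta_t)-f_t(\theta_t^*),0\}.$$
Our algorithms deploy feasible points. Our lower bounds hold even if the learner may violate the constraints at no cost.

### 2.3 Task dissimilarity

**Definition 1.** Let $\sigma,\delta\ge0$ and $\sigma+\delta\le S\le1$. An environment belongs to $\mathcal E(S,\sigma,\delta)$ if it also draws a hidden *witness* $\phi^*\in\Theta$ such that
$$\overline{\mathbb E}\|\theta_t^*-\phi^*\|^2\le S^2,\qquad 
\overline{\mathbb E}\|\theta_t^*-\Pi_t\phi^*\|^2\le\sigma^2,\qquad 
\overline{\mathbb E}\|\theta_t^*-y_t\|^2\le\delta^2 .$$

The first condition is that of [1], up to normalization. It implies the second with $\sigma=S$. The learner may use $S,\sigma,\delta,T$ for tuning.

For example, let $\ell(\theta,z)=\frac14\|\theta-z\|^2$, where $z\in\Theta$ is a demonstration with mean $\mu_t$. Then $\theta_t^*=\Pi_t\mu_t$, so we can take $\sigma^2=\overline{\mathbb E}\|\mu_t-\phi^*\|^2$ whatever the feasible sets are. In contrast, $S$ is of order one whenever two distant feasible sets occur frequently.

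## 3 A Projection-Based Meta-Learning Algorithm

### 3.1 Task-specific adaptation

For a bias $\psi$, we use the within-task algorithm of [1]:
$$\mathcal A_t(\psi)=\operatorname*{argmin}_{\theta\in K_t}\ \frac1n\sum_{z\in\mathcal D_t^{tr}}\ell(\theta,z)+\frac\lambda2\|\theta-\psi\|^2 .$$
We run it with the projected meta parameter $\psi=\Pi_t\phi_t$.

### 3.2 Meta-parameter update

The prediction error $\|y_t-\Pi_t\phi\|^2$ is not convex in $\phi$. We descend the projection loss [9] instead:
$$H_t(\phi)=\tfrac12\|y_t-\phi\|^2-\tfrac12\|\Pi_t\phi-\phi\|^2. \tag{1}$$
This function is convex, with gradient $\Pi_t\phi-y_t$. Its second term discounts the distance that the constraints make unavoidable.

### 3.3 Algorithm statement

**Algorithm 1.** Set $\phi_1=0$. For $t=1,\dots,T$:

1. Compute $p_t=\Pi_t\phi_t$ and deploy $\theta_t=\mathcal A_t(p_t)$.
2. Receive $y_t$ and set $\phi_{t+1}=\Pi_\Theta\big(\phi_t+\frac12(y_t-p_t)\big)$.

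## 4 Theoretical Results

We first bound the gap of Algorithm 1, then study unrestricted learners, and finally establish the computational limit. The proofs are in the appendices.

**Assumption 1.** For every $z$, the loss $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\Theta$.

Computational statements concern families of environments indexed by a size parameter $k$. All parameters are computable in time $\mathrm{poly}(k)$, and $d,T,n,N\le\mathrm{poly}(k)$. Losses and subgradients are efficiently computable. Each $K_t$ is given by a polynomial-time separation program and an inscribed ball. The ellipsoid method [24] then runs Algorithm 1 in polynomial time. We suppress numerical errors, which can be made exponentially small.

A family is *samplable* if a randomized polynomial-time machine generates the witness together with everything the learner observes. One-way functions are understood to be secure against uniform randomized polynomial-time algorithms.

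### 4.1 Generalization of Algorithm 1

The following is the standard stability bound [20].

**Proposition 1.** The map $\mathcal A_t$ is nonexpansive, and $\|\mathcal A_t(\psi)-\Pi_t\psi\|\le1/\lambda$. For fixed $\psi$ and $u\in K_t$,
$$\mathbb Ef_t(\mathcal A_t(\psi))-f_t(u)\le\frac\lambda2\|u-\psi\|^2+\frac2{\lambda n}.$$

**Theorem 1.** Let $V=18\,(S(\sigma+\delta)+1/T)$ and $\lambda=2/\sqrt{nV}$. On every environment in $\mathcal E(S,\sigma,\delta)$, Algorithm 1 satisfies
$$\bar R\le9\sqrt{\frac{S(\sigma+\delta)+1/T}{n}} .$$

If $\sigma=\delta=0$, the gap vanishes as $T\to\infty$, even with one training sample per task and $S=1$.

### 4.2 Learners with unrestricted computation

Define
$$U=\frac{2\sigma}{\sqrt n}+6\sqrt{\frac{d\ln(3dT)}T}.$$

**Proposition 2.** The following statements hold for $\mathcal E(S,\sigma,\delta)$.

(i) Some learner has $\bar R\le U$ on every environment.

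(ii) Some environment forces $\bar R\ge c\sigma/\sqrt n$ for every learner.

(iii) If $d\ge CT$, some environment forces $\bar R\ge c\sqrt{S(\sigma+\delta)/n}$ for every learner.

Thus the leading term of Theorem 1 is unconditionally optimal when the dimension is large compared with the number of tasks. With enough further tasks, an unrestricted learner improves to $\sigma/\sqrt n$.

### 4.3 Learners with polynomial running time

Our main theorem shows that an efficient learner cannot obtain this improvement.

**Theorem 2.** Suppose that one-way functions exist. For any choice of $S,\sigma,\delta,T,n,N$ as functions of $k$, there is a samplable family in $\mathcal E(S,\sigma,\delta)$, with $d=O(k)$, on which every randomized polynomial-time learner has
$$\bar R\ge c\sqrt{\frac{S(\sigma+\delta)}n}$$
for all sufficiently large $k$. Given the witness, the tasks are i.i.d. Their losses are smooth and their solutions are unique.

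Theorems 1 and 2 match up to an absolute constant once $T\ge1/(S(\sigma+\delta))$. The case $\delta=0$ gives the geometric-mean law. The case $\sigma=0$, $\delta=S$ shows that accurate past solutions are necessary. Without them, efficient learners remain at $S/\sqrt n$ while unrestricted learners approach zero.

The sets in Theorem 2 have exponentially many defining inequalities. The exponent does not depend on this feature.

**Theorem 3.** Suppose that some pseudorandom function is computed by efficiently constructible polynomial-size Boolean formulas in its key and input. Then there is a polynomial $W(k)$ with the following property. For $\delta=0$ and $\sigma\le S/(2W^2)$, the conclusion of Theorem 2 holds with $d\le W+1$ and lower bound $cW^{-1}\sqrt{S\sigma/n}$. Each $K_t$ is given by $O(W)$ linear inequalities, each involving at most three variables.

Such functions exist under the decisional Diffie–Hellman assumption [22]. Take $S=n=1$, let $1/\sigma$ be a large power of $W$, and let $T$ be a still larger power. Theorem 3 then rules out every polynomial-time guarantee of the form $\mathrm{poly}(d)(\sigma^{1/2+\epsilon}+T^{-\epsilon})$ with $\epsilon>0$.

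Finally, the assumption of Theorem 2 is necessary.

**Theorem 4.** Suppose that one-way functions do not exist. For every samplable family in $\mathcal E(S,\sigma,\delta)$, some randomized polynomial-time learner has $\bar R\le U$ for infinitely many $k$.

**Corollary 1.** Let $c$ be the constant of Theorem 2. Fix $n,N,S$ and $0<\sigma<c^2S/4$, and set $\delta=0$ and $T=k^2$. A family as in Theorem 2 exists if and only if one-way functions exist.

Indeed, for these parameters $U\to2\sigma/\sqrt n<c\sqrt{S\sigma/n}$.

## 5 Applications

### 5.1 Estimated solutions and sampled constraints

Suppose that $f_t(\theta)-f_t(\theta_t^*)\ge\frac\alpha2\|\theta-\theta_t^*\|^2$ on $K_t$. Compute $y_t$ by running the within-task algorithm on the validation set, with bias $0$ and $\lambda=2/\sqrt N$. Proposition 1 gives $\mathbb E\|y_t-\theta_t^*\|^2\le4/(\alpha\sqrt N)$. Hence $\delta$ can be made arbitrarily small in the large-validation regime considered in [1].

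In [1], the constraints are also sampled. Suppose that the learner sees only a nonempty closed convex set $\hat K_t\subseteq\Theta$, computed from independent data. Let $\eta_t$ be its Hausdorff distance from $K_t$, and suppose that $\overline{\mathbb E}\eta_t^2\le\eta^2$. Here $y_t$ need not be feasible.

**Corollary 2.** Run Algorithm 1 on $\hat K_t$ and $\Pi_{\hat K_t}y_t$. With suitable $\lambda$, we have $\overline{\mathbb E}\operatorname{dist}(\theta_t,K_t)\le\eta$ and
$$\bar R\le C\sqrt{\frac{(S+\eta)(\sigma+\delta+\eta)+1/T}{n}}+2\eta .$$

Under the Slater conditions of [1], mixing with a Slater point bounds $\eta_t$ by twice the uniform estimation error of the constraints divided by the Slater margin. The bound above is never worse than $O(S/\sqrt n+\eta+1/\sqrt{nT})$.

### 5.2 The bilevel meta-update

Let $L_t$ be the average validation loss of task $t$. The method of [1] applies Follow-the-Perturbed-Leader to $L_t(\mathcal A_t(\phi))$, with $\lambda$ growing as $\sqrt d$. Given a global optimization oracle, its regret is $O(d^{3/2}\sqrt T)$ [6]. No efficient method retains a guarantee of this kind.

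**Corollary 3.** Suppose that one-way functions exist, $\epsilon>0$, and $\lambda\to\infty$ as $d\to\infty$. Under Assumption 1, no polynomial-time learner that deploys feasible points guarantees
$$\mathbb E\Big[\sum_tL_t(\theta_t)-\min_{\phi\in\Theta}\sum_tL_t(\mathcal A_t(\phi))\Big]\le\mathrm{poly}(d)\,T^{1-\epsilon}.$$

## 6 Conclusion

With enough tasks, the dissimilarity caused by constraints has no statistical cost. If one-way functions exist, efficient learners can remove only part of it, and their optimal rate is governed by $\sqrt{S\sigma}$. Our hard feasible sets are artificial, and special families such as boxes may allow better rates. We have not determined the optimal lower-order term in $T$, or whether the factor $W$ in Theorem 3 can be removed.

## References

[1] S. Xu and M. Zhu. Online constrained meta-learning: Provable guarantees for generalization. NeurIPS, 2023.

[2] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

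[3] M. Khodak, M.-F. Balcan, and A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

[4] G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine-tuning. NeurIPS, 2020.

[5] V. Khattar, Y. Ding, B. Sel, J. Lavaei, and M. Jin. A CMDP-within-online framework for meta-safe reinforcement learning. ICLR, 2023.

[6] A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.

[7] K. Mishchenko, S. Hanzely, and P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

[8] Z. Zhuang, Y. Wang, K. Yu, and S. Lu. No-regret non-convex online meta-learning. arXiv:1910.10196.

[9] M. Blondel. Structured prediction with projection oracles. NeurIPS, 2019.

[10] S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

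[11] A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[12] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS, 2022.

[13] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[14] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.

[15] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. J. ACM, 1986.

[16] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[17] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

[18] R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.

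[19] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[20] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

[21] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.

[22] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. J. ACM, 2004.

[23] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[24] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

The map $\mathcal A_t$ is a proximal map, so it is nonexpansive.

Suppose that two $\lambda$-strongly convex functions on $K_t$ differ by a $G$-Lipschitz function. Adding their growth inequalities shows that their minimizers satisfy $\lambda\|\theta-\theta'\|^2\le G\|\theta-\theta'\|$. Deleting the empirical loss corresponds to $G=1$, which gives $\|\mathcal A_t(\psi)-\Pi_t\psi\|\le1/\lambda$.

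Replacing one sample corresponds to $G=2/n$. By exchangeability, the expected population loss of $\mathcal A_t(\psi)$ therefore exceeds its expected empirical loss by at most $2/(\lambda n)$. Its empirical loss is at most that of $u$ plus $\frac\lambda2\|u-\psi\|^2$. Taking expectations finishes the proof. ∎

### A.2 Proof of Theorem 1

The function (1) can be written as
$$H_t(\phi)=\max_{\theta\in K_t}\Big\{\langle\phi,\theta-y_t\rangle+\tfrac12\|y_t\|^2-\tfrac12\|\theta\|^2\Big\},$$
with maximizer $\Pi_t\phi$. Thus $H_t$ is convex, and its gradient at $\phi_t$ is $-e_t$, where $e_t=y_t-p_t$.

Since $y_t\in K_t$, we have $\langle\phi_t-p_t,e_t\rangle\le0$, and hence $H_t(\phi_t)\ge\frac12\|e_t\|^2$. Convexity gives
$$\langle e_t,\phi^*-\phi_t\rangle\ge\tfrac12\|e_t\|^2-H_t(\phi^*).$$
It follows that
$$\|\phi_{t+1}-\phi^*\|^2\le\|\phi_t-\phi^*\|^2-\tfrac14\|e_t\|^2+H_t(\phi^*).$$
Summing over $t$ yields
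$$\overline{\mathbb E}\|e_t\|^2\le4/T+4\,\overline{\mathbb E}H_t(\phi^*). \tag{2}$$

For $A\ge B\ge0$ we have $\frac12(A^2-B^2)\le A(A-B)$. Therefore
$$H_t(\phi^*)\le\|y_t-\phi^*\|\,\|y_t-\Pi_t\phi^*\|.$$
The Cauchy–Schwarz and Minkowski inequalities give $\overline{\mathbb E}H_t(\phi^*)\le(S+\delta)(\sigma+\delta)$. Since $\delta\le S$,
$$\overline{\mathbb E}\|p_t-\theta_t^*\|^2\le2\delta^2+8/T+8(S+\delta)(\sigma+\delta)\le V.$$
Given the environment's draw, $p_t$ is independent of $\mathcal D_t^{tr}$. Proposition 1 now gives $\bar R\le\lambda V/2+2/(\lambda n)=2\sqrt{V/n}$, and $2\sqrt{18}<9$. ∎

### A.3 Proof of Proposition 2(i)

Let $\mathcal G=\Theta\cap(dT)^{-1}\mathbb Z^d$. Then $\ln|\mathcal G|\le\Lambda:=d\ln(3dT)$. Round the coordinates of $\phi^*$ toward zero to obtain $\phi^\circ\in\mathcal G$ with $\|\phi^\circ-\phi^*\|\le1/T$.

Set $\lambda=2/((\sigma+1/T)\sqrt n)$. With $L_t$ the average validation loss, define
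$$h_t(\phi)=L_t(\mathcal A_t(\Pi_t\phi))-L_t(\mathcal A_t(\Pi_t0))\in[-1,1].$$
Consider any learner that chooses $\phi_t\in\Theta$ before round $t$ and deploys $\mathcal A_t(\Pi_t\phi_t)$. The validation samples are fresh, so Proposition 1 applied to $\Pi_t\phi^\circ$ gives
$$\bar R\le\frac{2\sigma}{\sqrt n}+\frac2T+\overline{\mathbb E}\,[h_t(\phi_t)-h_t(\phi^\circ)]. \tag{3}$$
For losses in $[-1,1]$, exponential weights over $\mathcal G$ has expected regret at most $\sqrt{2T\ln|\mathcal G|}$ [23]. The last term of (3) is then at most $\sqrt{2\Lambda/T}$, so $\bar R\le U$. ∎

### A.4 Proof of Theorem 4

We use distributional inversion [17] in the following form. Suppose that one-way functions do not exist. For every polynomial-time sampler of pairs $(X,Y)$ and every polynomial $P$, there is a randomized polynomial-time algorithm $J$ such that $(X,J(X))$ and $(X,Y)$ are within total variation $1/P(k)$ for infinitely many $k$.

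Keep the notation of A.3. Let $Z_t$ be the observations of round $t$, and let $X_t=(t,Z_1,\dots,Z_{t-1})$. The function $h_t$ is determined by $Z_t$.

First suppose that $\phi_t$ is drawn from the conditional law of $\phi^\circ$ given $X_t$. Given $X_t$, the law of $(\phi_t,Z_t)$ is the product of the marginals of $(\phi^\circ,Z_t)$. Pinsker's inequality gives
$$\mathbb E[h_t(\phi_t)-h_t(\phi^\circ)]\le\sqrt{2I(\phi^\circ;Z_t\mid X_t)}.$$
By the chain rule, these mutual informations sum to at most $\ln|\mathcal G|\le\Lambda$. Hence the last term of (3) is at most $\sqrt{2\Lambda/T}$.

Now apply distributional inversion to $(X_t,\phi^\circ)$ with $P=2T$, drawing $t$ uniformly up to total variation $2^{-k}$. The efficient learner uses $\phi_t=\Pi_\Theta J(X_t)$. For infinitely many $k$, its conditional law differs from the ideal one by at most $1/T$ in total variation, on average over $t$ and $X_t$. This adds at most $2/T$ to (3). Since $4/T+\sqrt{2\Lambda/T}\le6\sqrt{\Lambda/T}$, we obtain $\bar R\le U$. ∎

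## B Proofs of the Lower Bounds

In each proof we may assume that the claimed bound is positive.

### B.1 Tasks with one unknown sign

Write $\theta=(w,s)$ with $s\in\mathbb R$. Suppose that $|s|\le a$ on $K_t$, and that $K_t$ contains $\theta_t^*=(w^*,a\chi_t)$, where $\chi_t\in\{\pm1\}$ and $\|w^*\|\le1/4$. Let $\xi$ be the power of two in $(1/(4\sqrt n),1/(2\sqrt n)]$.

A sample consists of a sign $\zeta$ with mean $\xi\chi_t$. Independently, with probability $\nu$, the sample is *marked* and also contains $w^*$. Its loss is
$$\ell(\theta,z)=-\tfrac12\zeta s+\tfrac14\mathbf 1\{z\text{ is marked}\}\,\|w-w^*\|^2 .$$
This loss is smooth and satisfies Assumption 1. Moreover,
$$f_t(\theta)-f_t(\theta_t^*)=\tfrac\xi2(a-\chi_ts)+\tfrac\nu4\|w-w^*\|^2. \tag{4}$$
Thus $\theta_t^*$ is a solution, and it is unique if $\nu>0$. We always reveal $y_t=(0,a\chi_t)$, which will be feasible.

Let $\hat v_t$ be the last coordinate of $\theta_t/a$, clipped to $[-1,1]$. Whether or not $\theta_t$ is feasible, (4) implies
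$$\bar R\ge\frac a{8\sqrt n}\big(1-\overline{\mathbb E}\,\chi_t\hat v_t\big). \tag{5}$$

**Lemma 1.** Suppose that no sample is marked, and that $\chi_t$ is uniform and independent of the past observations and the description of $K_t$. Then $\mathbb E\chi_t\hat v_t\le2/3$.

*Proof.* The correlation is at most the total variation distance between the two laws of the $n$ training signs. Their relative entropy is $n\xi\ln\frac{1+\xi}{1-\xi}\le3n\xi^2\le3/4$. Pinsker's inequality bounds the distance by $\sqrt{3/8}<2/3$. ∎

### B.2 The feasible sets

There is an absolute $\gamma\in(0,1)$ such that $k$-bit messages can be encoded by $r=O(k)$ bits, with polynomial-time encoding and polynomial-time decoding from up to $\gamma r$ errors [21]. Represent the codewords as unit vectors, forming a set $\mathcal C\subseteq\{\pm r^{-1/2}\}^r$.

For any function $\chi:\mathcal C\to\{\pm1\}$, define the convex set
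$$P_\chi=\Big\{(p,v):\ \|p\|\le1,\ |v|\le1,\ \ 1-\chi(x)v\le\tfrac4\gamma\big(1-\langle x,p\rangle\big)\ \text{ for all }x\in\mathcal C\Big\}.$$

**Lemma 2.** The set $P_\chi$ contains $\{\|p\|\le\frac12\}\times[-1,1]$ and every point $(x,\chi(x))$ with $x\in\mathcal C$. It can be separated in polynomial time with one evaluation of $\chi$.

*Proof.* Let $\|p\|\le1$ and $|v|\le1$, and suppose that the inequality indexed by $x$ is violated. Its left side is at most $2$, so $1-\langle x,p\rangle<\gamma/2$. This is impossible when $\|p\|\le1/2$.

In general, it gives $\|p-x\|^2<\gamma$. Each sign disagreement between $p$ and $x$ contributes at least $1/r$ to this squared distance. Hence the decoder maps the sign pattern of $p$ to $x$.

To separate, we therefore check the two norm bounds, decode the signs of $p$, and check the one resulting inequality. At $p=x\in\mathcal C$, the decoder returns $x$, and the corresponding inequality holds with equality for $v=\chi(x)$. ∎

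Now scale the two coordinates differently. Put
$$\rho=\frac{\sigma+\delta}4,\qquad\beta=\frac S4,\qquad a=\sqrt{\frac{\gamma\beta\rho}4}=\frac{\sqrt{\gamma S(\sigma+\delta)}}8,$$
$$K_\chi=\{(\rho p,av):(p,v)\in P_\chi\}\subseteq\Theta,\qquad\phi_x=((\rho+\beta)x,0)\in\Theta .$$

**Lemma 3.** For every $\chi$ and every $x\in\mathcal C$, we have $\Pi_{K_\chi}\phi_x=(\rho x,a\chi(x))$.

*Proof.* The point $q=(\rho x,a\chi(x))$ is feasible by Lemma 2. For any $\theta=(\rho p,av)\in K_\chi$,
$$\langle\phi_x-q,\theta-q\rangle=-\beta\rho\,(1-\langle x,p\rangle)+a^2(1-\chi(x)v)\le0,$$
by the inequality indexed by $x$ and the choice of $a$. This characterizes the projection. ∎

Given $x$ and $\chi$, take the task of B.1 with
$$K_t=K_\chi,\qquad\chi_t=\chi(x),\qquad w^*=\delta x/4,\qquad\phi^*=\phi_x. \tag{6}$$
Its solution lies on the segment between the feasible points $y_t$ and $\Pi_t\phi^*$. Furthermore,
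$$\|\theta_t^*-\Pi_t\phi^*\|=\frac\sigma4,\qquad\|\theta_t^*-y_t\|=\frac\delta4,\qquad\|\theta_t^*-\phi^*\|\le\frac{\sigma+S}4+a\le S.$$
Thus any sequence of these tasks with a common $x$ belongs to $\mathcal E(S,\sigma,\delta)$.

### B.3 Proof of Proposition 2(ii) and (iii)

For (ii), take $K_t=\{0\}\times[-\sigma,\sigma]$, $a=\sigma$, $\phi^*=0$, $w^*=0$, $\nu=0$, and independent uniform signs $\chi_t$. Apply (5) and Lemma 1.

For (iii), let $x$ encode a uniform $T$-bit message. The construction fits in dimension $CT$. In round $t$, use (6) with the function $\chi$ that returns the $t$-th message bit. The set $K_t$ does not depend on $x$.

Choose $\nu=1/(24T(n+N))$. Removing all marks changes the law of the experiment by at most $1/24$ in total variation, and Lemma 1 applies once they are removed. Therefore $\overline{\mathbb E}\chi_t\hat v_t\le2/3+1/12=3/4$. By (5), $\bar R\ge a/(32\sqrt n)$. ∎

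### B.4 Proof of Theorem 2

By [15, 16], one-way functions yield efficiently computable functions $F_\kappa:\{0,1\}^k\to\{\pm1\}$, indexed by $\kappa\in\{0,1\}^k$, with the following property. For uniform $\kappa$, no polynomial-time oracle algorithm distinguishes $F_\kappa$ from a uniformly random function with non-negligible advantage.

*The environment.* Let $\kappa(x)$ be the message encoded by $x$. For $u\in\{0,1\}^k$, define $\chi^u(x)=F_{\kappa(x)}(u)$. Draw one uniform codeword $x$. In each round, draw an independent uniform $u_t$ and use (6) with $\chi=\chi^{u_t}$ and $\nu=2^{-k}$.

This family is samplable and lies in $\mathcal E(S,\sigma,\delta)$. By Lemma 2, a separation program for $K_t$ can be written from $u_t$ alone. The program evaluates $F$ at whichever key it decodes from its query point, so it does not need the secret key $\kappa(x)$.

*The reduction.* Given a learner and an oracle $O$, simulate the rounds as follows. Draw $u_t$ and provide the program for $K_t$. Generate unmarked samples with mean $\xi O(u_t)$. After deployment, reveal the validation samples and $y_t=(0,aO(u_t))$. At the end, accept with probability
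$$\frac12+\frac1{2T}\sum_tO(u_t)\hat v_t .$$
This takes polynomial time.

If $O$ is a random function, the $u_t$ are distinct except with probability $T^22^{-k}$. Lemma 1 then bounds the expected average correlation by $2/3+o(1)$. By pseudorandomness, the same bound holds when $O=F_\kappa$ for uniform $\kappa$.

In the latter case, the simulation is within total variation $T(n+N)2^{-k}$ of the true environment. Hence $\overline{\mathbb E}\chi_t\hat v_t\le3/4$ for large $k$, and (5) gives
$$\bar R\ge\frac a{32\sqrt n}=\frac{\sqrt\gamma}{256}\sqrt{\frac{S(\sigma+\delta)}n}.\qquad∎$$

### B.5 Proof of Theorem 3

Only the feasible sets and the witness change. Write the key as a sign vector $\kappa$, and fix the input $u$. Regard $F_\kappa(u)$ as a formula in the key bits whose gates are arbitrary Boolean functions of two inputs. Constant leaves can be replaced by constant gates reading key bits, and we may assume that the root is a gate.

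Introduce a variable $p_j\in[-1,1]$ for each key bit and each non-root gate, and a variable $v\in[-1,1]$ for the root. Let the polynomial $W$ bound both the number of leaves and the number of variables $p_j$. For every gate $G$ and all $b_1,b_2\in\{\pm1\}$, impose
$$1-G(b_1,b_2)\,p_{\rm out}\le(1-b_1p_{{\rm in},1})+(1-b_2p_{{\rm in},2}), \tag{7}$$
where $p_{\rm out}=v$ at the root.

This polytope depends only on $u$. It contains $(0,\pm1)$ and the cube of half-width $1/3$. It also contains the true evaluation $(\pi,F_\kappa(u))$ for every key. Indeed, the left side of (7) is zero when $(b_1,b_2)$ are the true inputs, and otherwise the right side is at least $2$.

At a feasible point, let $D_j=1-\pi_jp_j\ge0$ and $D_{\rm root}=1-F_\kappa(u)v$. Let $\Sigma$ be the sum of $D_j$ over the key bits. Taking the true inputs in (7) gives $D_{\rm out}\le D_{{\rm in},1}+D_{{\rm in},2}$. By induction, the value of $D$ at a gate is at most the sum of its values at the leaves below that gate, and hence at most $W\Sigma$.

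Set
$$\tau=\frac\sigma{4\sqrt W},\qquad\beta=\frac S{4\sqrt W},\qquad a^2=\frac{\beta\tau}{2W}=\frac{S\sigma}{32W^2}.$$
Let $K$ be the image of the polytope under $(p,v)\mapsto(\tau p,av)$. Let $\phi^*$ equal $(\tau+\beta)\kappa$ on the key coordinates and zero elsewhere. For $q=(\tau\pi,aF_\kappa(u))$ and any $\theta\in K$,
$$\langle\phi^*-q,\theta-q\rangle=-\beta\tau\Sigma+\tau^2\!\!\sum_{\text{non-root gates}}\!\!D_j+a^2D_{\rm root}\le(-\beta\tau+\tau^2W^2+a^2W)\,\Sigma\le0.$$
The last step uses $\sigma\le S/(2W^2)$. Thus $q=\Pi_K\phi^*$.

Use the tasks of B.1 with $w^*=0$, $\chi_t=F_\kappa(u_t)$ and $\nu=2^{-k}$. Then $y_t=\theta_t^*$, $\|\theta_t^*-\Pi_t\phi^*\|\le\sigma/4$, and $\|\theta_t^*-\phi^*\|\le(\sigma+S)/4+a\le S$. The reduction of B.4 applies unchanged and gives $\bar R\ge a/(32\sqrt n)$. ∎

## C Proofs for Section 5

**Proof of Corollary 2.** Put $\hat y_t=\Pi_{\hat K_t}y_t$, $u_t=\Pi_{\hat K_t}\theta_t^*$ and $\delta_t=\|y_t-\theta_t^*\|$. Then $\|\hat y_t-u_t\|\le\delta_t$ and $\|u_t-\theta_t^*\|\le\eta_t$. Also,
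$$\operatorname{dist}(\phi^*,\hat K_t)\ge\|\phi^*-\Pi_t\phi^*\|-\eta_t.$$
The projection loss formed from $\hat K_t$ and $\hat y_t$ therefore satisfies
$$\hat H_t(\phi^*)\le\big(\|\theta_t^*-\phi^*\|+\delta_t+\eta_t\big)\big(\|\theta_t^*-\Pi_t\phi^*\|+\delta_t+2\eta_t\big).$$
Inequality (2) gives $\overline{\mathbb E}\|p_t-u_t\|^2\le V':=C((S+\eta)(\sigma+\delta+\eta)+1/T)$.

Apply Proposition 1 on $\hat K_t$ with comparator $u_t$ and $\lambda=2/\sqrt{nV'}$. Replacing $f_t(u_t)$ by $f_t(\theta_t^*)$ costs at most $\eta_t$. Since $\operatorname{dist}(\theta_t,K_t)\le\eta_t$, we have $f_t(\theta_t)-f_t(\theta_t^*)\ge-\eta_t$. Taking the positive part thus costs at most another $\eta_t$. ∎

**Proof of Corollary 3.** Use the family of B.4 with $S=\sigma=n=N=1$ and $\delta=0$. Choose a polynomial $T$ for which the claimed regret is $o(T)$.

By Lemma 3 and (4), the point $\Pi_t\phi^*$ has gap at most $2^{-k}$. By Proposition 1, $\mathcal A_t(\phi^*)$ has gap at most $2^{-k}+1/\lambda$. Validation losses are unbiased and the learner is feasible, so the claimed regret implies $\bar R\to0$. This contradicts Theorem 2. ∎
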